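\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem*{discussion}{Discussion}
\numberwithin{equation}{section}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\PP}{\mathbb{P}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cD}{\mathcal D}
\newcommand*{\cF}{\mathcal F}
\newcommand*{\cG}{\mathcal G}
\newcommand*{\cL}{\mathcal L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[The number of terms in control variates]{On the minimal number of terms in control variates for weak approximation schemes}
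\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a diffusion driven by $m$ Brownian motions, Belomestny, H\"afner and Urusov truncated the control variate of a second order weak scheme to $m(m+1)$ terms per time step and obtained a variance $O(\Delta^2)$. We show that, for $m\ge2$, this count and this order are optimal among all schemes with one-step weak error $O(\Delta^3)$ and all martingale control variates built from payoff-independent functions of one step. We assume smooth bounded coefficients, and that the diffusion vector fields and their Lie brackets are linearly independent at a point of the support of the terminal law. A variance $o(\Delta^2)$ then needs at least $m(3m+1)/2$ terms. That many suffice if and only if $\R^m$ contains $m(m+1)/2$ equiangular lines, in which case the variance can be made zero. We find the exact threshold for $m\le7$ and $m=23$. Outside this class of schemes, a time-dependent noise law gives zero variance with $m$ terms and, for an even number of steps, global weak order two.
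\end{abstract}

\maketitle

\section*{Introduction}

Given $T>0$ and a function $f\colon\R^d\to\R$, we consider the Monte Carlo approximation of $\E f(X_T)$, where $X$ solves the It\^o equation
\begin{equation}\label{eq:sde}
dX_t=\mu(X_t)\,dt+\sum_{k=1}^m\sigma_k(X_t)\,dW^k_t,\qquad X_0=x_0\in\R^d.
\end{equation}
The coefficients will always be smooth, and bounded together with all their derivatives. One replaces $X$ by a Markov chain $Y_0,\ldots,Y_J$ with time step $\Delta=T/J$ and averages copies of $f(Y_J)-M$, where the control variate $M$ has mean zero. For diffusions this technique goes back to Newton~\cite{Newton} and to Milstein and Tretyakov~\cite{MT09}. Belomestny et al.~\cite{BHNU} observed that, if the noise in each step takes finitely many values, the variance is removed completely by a control variate
\begin{equation}\label{eq:cv}
M=\sum_{j=1}^J\sum_{i=1}^L a_{j,i}\,\psi_{j,i}.
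\end{equation}
Here the $\psi_{j,i}$ are centred functions of the noise in step $j$ that do not depend on $f$, and the coefficients $a_{j,i}$ are known at the beginning of that step. Each coefficient has to be estimated by a regression, so the number $L$ matters. It equals $2^m-1$ for the weak Euler scheme and $3^m2^{m(m-1)/2}-1$ for the simplified order~2 weak Taylor scheme of~\cite{KP}. Belomestny, H\"afner and Urusov~\cite[Theorems~3.4 and~3.8]{BHU} kept only $m$, respectively $m(m+1)$, of these terms. For smooth $f$ they proved that the remaining variance is $O(\Delta)$, respectively $O(\Delta^2)$.

We ask how far this can be improved when the scheme, its noise and the functions $\psi_{j,i}$ may all be chosen freely. For this summary let $m\ge2$, and suppose that the vectors $\sigma_k$ and $[\sigma_k,\sigma_l]$, $k<l$, are linearly independent at some point of the support of $X_T$. For schemes whose one-step weak error is $O(\Delta^3)$ we prove the following.
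\begin{itemize}
\item[(i)] With fewer than $m(m+1)$ terms, the variance fails to be $o(\Delta)$ for some smooth $f$. With fewer than $m(3m+1)/2$ terms, it fails to be $o(\Delta^2)$. Thus neither the count nor the order in~\cite{BHU} can be improved.
\item[(ii)] A variance $o(\Delta^2)$ can be reached with exactly $m(3m+1)/2$ terms if and only if there are $m(m+1)/2$ equiangular lines in $\R^m$. In that case the Taylor scheme, with a different noise law, has a control variate of this length that gives zero variance for every $f$.
\item[(iii)] The least number of terms for variance $o(\Delta^2)$, and also for zero variance, is $m(3m+1)/2$ for $m=2,3,7,23$, and one more for $m=4,5,6$. In general $(7/4+o(1))m^2$ terms give zero variance.
\end{itemize}
So, once the noise is well chosen, truncation saves only a bounded factor in the number of terms. For $m=5$, zero variance needs exactly $41$ terms, against $30$ for the truncated control variate of~\cite{BHU} and $248\,831$ for the complete one of~\cite{BHNU}. We also treat first order schemes, and equations with fewer independent brackets, for which the count of~\cite{BHU} can be lowered.

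The condition on the one-step error cannot be replaced by a condition on the global error. We construct a time-dependent noise with $m+1$ values per step for which the Taylor scheme has global weak error $O(\Delta^2)$, for smooth $f$ and even $J$. For this scheme the $m$ linear terms alone give zero variance.

For Gaussian increments, truncation errors of expansions like~\eqref{eq:cv} are studied in~\cite{AAO} and~\cite{NYY}. Closest to our first order results is the work of Tanaka~\cite{Tanaka} on random walks with one fixed increment law. For $m\ge2$ he bounds from below the residual left by the $m$ linear terms when the third moments vanish. He also shows that a law with $m+1$ values, as in the complete markets of He~\cite{He}, limits the weak order to $1/2$.

Our main tools come from cubature theory. Multiplying by a linear form to produce independent polynomials is the idea behind M\"oller's bound~\cite{Moller} on the number of nodes, and the relation between extremal formulas of degree five and equiangular lines is classical~\cite{DGS,LyV,Reznick}. Counting nodes is not enough for our purpose: the noise may have infinitely many values, the scheme may depend arbitrarily on $\Delta$ and on the state, and the variance is only required to be small. That $O(m^2)$ terms can give zero variance could be deduced from the cubature formulas of Lyons and Victoir~\cite{LV} and the designs of K\"onig~\cite{Koenig}, with about $2m^2$ terms at best. Our construction is shorter, and it also gives the minimal size of a degree five cubature formula on Wiener space for $m\le7$ and $m=23$.

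Section~\ref{sec:setting} specifies the schemes and control variates under consideration. The lower bounds are stated in Section~\ref{sec:lower} and the constructions in Section~\ref{sec:upper}. Time-dependent noise is the subject of Section~\ref{sec:time}, and Section~\ref{sec:examples} contains examples. The proofs are deferred to Section~\ref{sec:proofs}.

\section{Schemes and control variates}\label{sec:setting}

Let $\sigma$ be the matrix with columns $\sigma_1,\ldots,\sigma_m$, let $\cL^0$ be the generator of~\eqref{eq:sde}, and put $\cL^k=\sigma_k\cdot\nabla$. The Lie brackets are $[\sigma_k,\sigma_l]=\cL^k\sigma_l-\cL^l\sigma_k$. Throughout,
\[
n:=\frac{m(m+1)}2,\qquad
\rho(x):=\dim\spn\{\sigma_k(x),\,[\sigma_k,\sigma_l](x):1\le k,l\le m\}\le n.
\]
We write $\|g\|_r=\max_{|\alpha|\le r}\sup|D^\alpha g|$, and $C_b^\infty$ for the smooth functions with all these norms finite. We use the following assumptions.
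\begin{itemize}
\item[(A1)] The components of $\mu$ and $\sigma$ belong to $C_b^\infty$.
\item[(A2)] The support of $X_T$ contains a point $x_*$ at which $\sigma$ has rank $m$. We fix such a point and set $\rho:=\rho(x_*)$.
\item[(A3)] One of the following holds: (a) $\rho=n$; (b) all brackets $[\sigma_k,\sigma_l]$ vanish identically; (c) $\sigma^\top\sigma$ is uniformly positive definite and $\rho(x)\le\rho$ for all $x$.
\end{itemize}
Assumption (A1) is in force everywhere, and (A3) is not needed for the lower bounds. The case described in the introduction is $\rho=n$.

Let $P_t$ be the semigroup of $X$. Differentiation of the stochastic flow gives the standard bounds $\|P_tg\|_r\le C_r\|g\|_r$ for $t\le T$, and It\^o's formula gives
\begin{equation}\label{eq:semigroup}
P_\Delta g=g+\Delta\cL^0g+\tfrac12\Delta^2(\cL^0)^2g+O(\Delta^3\|g\|_6).
\end{equation}

\subsection{Methods with $L$ terms}

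A \emph{scheme} consists, for each $J$, of independent random elements $\eta_1,\ldots,\eta_J$ and measurable maps $\Phi_{\Delta,j}$, which define
\[
Y_0=x_0,\qquad Y_j=\Phi_{\Delta,j}(Y_{j-1},\eta_j).
\]
Let $\cG_j$ be the $\sigma$-field generated by $\eta_1,\ldots,\eta_j$. For $0<p\le2$, the scheme has \emph{local order}~$p$ if there are $C$ and $r$ such that
\begin{equation}\label{eq:local}
\bigl|\E g(\Phi_{\Delta,j}(x,\eta_j))-P_\Delta g(x)\bigr|\le C\|g\|_r\,\Delta^{p+1}
\end{equation}
for all $J,j,x$ and $g\in C_b^\infty$. This is the usual sufficient condition for a global weak error $O(\Delta^p)$, see~\cite[Chapter~2]{MT04}.

A \emph{method with $L$ terms} is a scheme together with random variables
\[
\psi_{j,i}=\psi_{\Delta,j,i}(Y_{j-1},\eta_j),\qquad i=1,\ldots,L,
\]
where $\psi_{\Delta,j,i}(x,\eta_j)$ is centred and square integrable for every $x$. A method may depend on $\mu$ and $\sigma$, but not on $f$. Its \emph{residual variance} is
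\[
R_J(f):=\inf\Var\Bigl[f(Y_J)-\sum_{j=1}^J\sum_{i=1}^La_{j,i}\psi_{j,i}\Bigr].
\]
The infimum is over all $\cG_{j-1}$-measurable $a_{j,i}$ for which the inner sums are square integrable. Coefficients estimated from independent training paths cannot give a smaller variance, as one sees by conditioning on those paths. A method is \emph{perfect} if $R_J(f)=0$ for all $J$ and all bounded Borel $f$.

As in~\cite{BHNU}, a scheme in which each $\eta_j$ takes $L+1$ values yields a perfect method with $L$ terms. Indeed, for given $Y_{j-1}$, the $j$-th increment of the martingale $\E[f(Y_J)\,|\,\cG_j]$ is a centred function of $\eta_j$, and these functions form a space of dimension $L$.

Let $\dist_{j,x}(g)$ denote the $L^2$-distance from $g(\Phi_{\Delta,j}(x,\eta_j))$ to the space
\begin{equation}\label{eq:S}
S_{j,x}:=\spn\{1,\psi_{\Delta,j,1}(x,\eta_j),\ldots,\psi_{\Delta,j,L}(x,\eta_j)\}.
\end{equation}
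The residual variance can be expressed through these distances, without any regularity of the scheme in $x$.

\begin{proposition}\label{prop:reduction}
Assume (A1) and consider a method of local order $p$. For $f\in C_b^\infty$ and $u_j:=P_{T-j\Delta}f$ we have
\[
R_J(f)^{1/2}=\Bigl(\sum_{j=1}^J\E\bigl[\dist_{j,Y_{j-1}}(u_j)^2\bigr]\Bigr)^{1/2}+O(\Delta^p).
\]
The same holds if the $a_{j,i}$ are restricted to functions of $Y_{j-1}$.
\end{proposition}

\subsection{The Taylor scheme and a modification}

Omitting the argument $x$ of the coefficients, put
\begin{align*}
\Psi_\Delta(x,y):={}&x+\sqrt\Delta\,\sigma y
+\Delta\Bigl[\mu+\frac12\sum_{k,l=1}^m\cL^k\sigma_l\,(y^ky^l-\delta_{kl})\Bigr]\\
&+\frac{\Delta^{3/2}}2\sum_{k=1}^m(\cL^0\sigma_k+\cL^k\mu)\,y^k+\frac{\Delta^2}2\cL^0\mu .
\end{align*}
Let $B(x)$ be the $d\times(n-m)$ matrix with columns $\frac12[\sigma_k,\sigma_l](x)$, $k<l$. The simplified order~2 weak Taylor scheme of~\cite[Section~14.2]{KP}, which is the one used in~\cite{BHU}, is
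\begin{equation}\label{eq:taylor}
Y_j=\Psi_\Delta(Y_{j-1},\xi_j)+\Delta\,B(Y_{j-1})V_j .
\end{equation}
Its \emph{standard noise} has independent coordinates. Those of $\xi_j$ equal $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each, and those of $V_j$ are symmetric signs.

Give the monomial $y^\alpha v^\beta$ the \emph{weight} $|\alpha|+2|\beta|$. A random vector $(\xi,V)$ with finite moments of all orders is \emph{admissible} if its moments of weight at most five equal those of a standard normal vector $(G,G')$ of the same dimensions. The standard noise is admissible. The next result will allow us to reduce the dimension of $V$.

\begin{proposition}\label{prop:order}
Assume (A1). Let $\tilde B$ and $\Gamma$ be bounded Borel matrix functions with
\begin{equation}\label{eq:cov}
\tilde B\tilde B^\top+\sigma\Gamma^\top+\Gamma\sigma^\top=BB^\top.
\end{equation}
Then the map
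\begin{equation}\label{eq:modified}
\Phi_\Delta(x,y,v)=\Psi_\Delta(x,y)+\Delta\,\tilde B(x)v+\Delta^{3/2}\,\Gamma(x)y,
\end{equation}
driven by independent copies of an admissible vector, defines a scheme of local order~$2$.
\end{proposition}

The choice $\tilde B=B$, $\Gamma=0$ gives back~\eqref{eq:taylor}.

\section{Lower bounds for the number of terms}\label{sec:lower}

Let $N_m$ be the least $N$ for which the form $|x|^4$ on $\R^m$ is a sum of $N$ fourth powers of real linear forms. We use the following known facts about this number.
\begin{itemize}
\item[(F1)] $N_m\ge n$, with equality if and only if $\R^m$ contains $n$ equiangular lines~\cite{DGS,LyV,Reznick}. Such lines exist for $m=1,2,3,7,23$. For $m>3$ they can exist only if $m+2$ is the square of an odd integer~\cite{LS}.
\item[(F2)] For $m=4,5,6$ there is a centrally symmetric probability measure on $\R^m$ with $m^2+m+2$ atoms whose moments up to order five are standard normal~\cite[formula $E_n^{r^2}$:\,5-1]{Stroud}. Hence $N_m=n+1$ for these $m$; see also~\cite{Reznick}.
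\item[(F3)] $N_m\le m(m+2)/2$ if $m$ is a power of $4$, and $N_{2(q+1)}\le3((q+1)^2+1)$ if $q$ is a prime power~\cite{Koenig}. Since $N_m$ is nondecreasing, the prime number theorem gives $N_m\le(3/4+o(1))m^2$.
\end{itemize}

\begin{theorem}\label{th:lower}
Assume (A1) and (A2). There is a finite set $\cF$ of smooth compactly supported functions, depending only on $x_*$, such that every method of local order $p$ with $L$ terms satisfies
\begin{equation}\label{eq:lower}
\liminf_{J\to\infty}\Delta^{-\kappa}\max_{f\in\cF}R_J(f)>0
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $p>0$, $\kappa=0$ and $L<m$;
\item[(b)] $p=1$, $\kappa=1$ and $L<2m-1$;
\item[(c)] $p=2$, $\kappa=1$ and $L<n+\rho$;
\item[(d)] $p=2$, $\kappa=2$ and $L<m^2+\rho$;
\item[(e)] $p=2$, $\kappa=2$, $L=m^2+\rho$ and $N_m>n$.
\end{itemize}
\end{theorem}

In particular, $R_J(f)$ fails to be $o(\Delta^\kappa)$ for at least one fixed $f\in\cF$. For $\rho=n$ the thresholds in (c) and (d) are $m(m+1)$ and $m(3m+1)/2$.

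\begin{discussion}
The theorem concerns coefficients that are fixed at the beginning of a step which by itself satisfies~\eqref{eq:local}. It does not bound the number of terms when the coefficients are updated inside such a step. Nor do (c)--(e) apply when order two is obtained by extrapolation or by cancellation between steps; see Section~\ref{sec:time} for the latter.
\end{discussion}

\section{Truncated and perfect control variates with few terms}\label{sec:upper}

Let $L_p(\kappa)$ be the least $L$ for which some method of local order $p$ with $L$ terms satisfies $R_J(f)=o(\Delta^\kappa)$ for all $f\in C_b^\infty$. Let $L_p(\infty)$ be the least $L$ for which some such method is perfect.

\subsection{First order schemes}

Here the classical axis rule attains the lower bounds.

\begin{proposition}\label{prop:first}
Assume (A1). The Euler scheme with noise uniformly distributed on the $2m$ vectors $\pm\sqrt m\,e_k$, where $e_k$ are the unit coordinate vectors, has local order~$1$. It gives $R_J(f)=O(\Delta)$ for $f\in C_b^\infty$ with $m$ terms, and a perfect method with $2m-1$ terms. If (A2) holds as well, then
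\[
L_1(0)=m,\qquad L_1(1)=L_1(\infty)=2m-1.
\]
\end{proposition}

\subsection{Second order schemes}

Admissibility does not require $V$ to be independent of $\xi$. We realise $V$ by even functions on the sample space of a symmetric $\xi$, and enlarge this space only by splitting the event $\{\xi=0\}$. Each coordinate of $V$ then costs at most one further outcome, whereas in the standard noise it doubles the number of outcomes.

\begin{theorem}\label{th:upper}
Assume (A1)--(A3). There is a scheme of the form~\eqref{eq:modified}, of local order~$2$ and with i.i.d.\ finitely valued noise, which gives
\begin{itemize}
\item[(a)] $R_J(f)=O(\Delta)$ for $f\in C_b^\infty$, with $m$ terms;
\item[(b)] $R_J(f)=O(\Delta^2)$ for $f\in C_b^\infty$, with $n+\rho$ terms;
\item[(c)] a perfect method, with $\max\{2N_m,\,N_m+n+\rho-m\}$ terms.
\end{itemize}
The $\psi_{j,i}$ are functions of the noise alone, and the $a_{j,i}$ can be taken as functions of $Y_{j-1}$. With $\rho$ replaced by $n$, all this holds under (A1) alone, for the Taylor scheme~\eqref{eq:taylor} with a noise law that depends only on $m$.
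\end{theorem}

\begin{corollary}\label{cor:exact}
Assume (A1)--(A3). Then $L_2(0)=m$ and $L_2(1)=n+\rho$, and
\[
m^2+\rho\le L_2(2)\le L_2(\infty)\le(7/4+o(1))m^2,
\]
where $o(1)$ refers to $m\to\infty$. Moreover:
\begin{itemize}
\item[(a)] $L_2(2)=m^2+\rho$ if and only if $\R^m$ contains $n$ equiangular lines, and then $L_2(\infty)=m^2+\rho$ too. This applies to $m=1,2,3,7,23$.
\item[(b)] $L_2(2)=L_2(\infty)=m^2+\rho+1$ for $m=4,5,6$.
\item[(c)] $L_2(\infty)\le m^2+\rho+m$ if $m$ is a power of $4$.
\end{itemize}
\end{corollary}

\begin{remark}
(i) For $2\le m\le7$ and $m=23$, under (A1)--(A3), the best worst-case order of the variance is now known for every $L$. As $L$ grows, it is $1$, then $\Delta$, then $\Delta^2$, and then $0$. No higher power of $\Delta$ occurs. For other $m$ we do not determine $L_2(2)$ or $L_2(\infty)$ exactly. By (a), doing so for all $m$ would decide for which $m$ there are $n$ equiangular lines.

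(ii) If $d=m$ and the equation is uniformly elliptic, then $\rho=m$. In this case $m(m+3)/2$ terms are necessary and sufficient for a variance $O(\Delta^2)$, whether or not the $\sigma_k$ commute. For large $m$ this is about half the number used in~\cite{BHU}.
\end{remark}

\subsection{Cubature on Wiener space}

Consider non-commuting letters $\varepsilon_0,\ldots,\varepsilon_m$, where $\varepsilon_0$ has degree two and the others have degree one. A \emph{cubature formula of degree five on Wiener space} with $N$ points is a random Lie polynomial $\ell$ with $N$ values such that $\E\exp(\ell)$ and $\exp(\varepsilon_0+\frac12\sum_{k=1}^m\varepsilon_k^2)$ agree up to degree five; see~\cite{LV} and~\cite[Definition~3.2]{FHLL}. In particular its weights are positive.

\begin{corollary}\label{cor:cubature}
Such a formula has at least $m(3m+1)/2+1$ points, and this number is attained if and only if $\R^m$ contains $n$ equiangular lines. For $m=1,\ldots,7$ the minimal numbers of points are $3,8,16,28,42,59,78$, and for $m=23$ the minimal number is $806$.
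\end{corollary}

\section{Time-dependent noise}\label{sec:time}

In~\cite{BHU} the noise is identically distributed. For the Taylor scheme with such noise, local order two is not an additional restriction.

\begin{proposition}\label{prop:iid}
Assume (A1). Let~\eqref{eq:taylor} be driven by independent copies of a fixed bounded vector $(\xi,V)$ with $\E\xi=0$, $\E V=0$ and $\E\xi\xi^\top=I$. If $\E f(Y_J)-\E f(X_T)=O(\Delta^2)$ for all $T$, $x_0$ and $f\in C_b^\infty$, then the scheme has local order~$2$.
\end{proposition}

If the law may change from step to step, the local errors can be made to cancel, and far fewer terms are needed.

\begin{theorem}\label{th:time}
For every $m$ there are independent vectors $(\xi_j,V_j)$, $j\ge1$, each taking $m+1$ values and with only finitely many different laws, such that the following holds for every equation satisfying (A1). The Taylor scheme~\eqref{eq:taylor} satisfies
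\[
|\E f(Y_J)-\E f(X_T)|\le C\Delta^2\qquad\text{for $f\in C_b^\infty$ and even $J$,}
\]
with $C$ independent of $J$. For every Borel function $f$,
\begin{equation}\label{eq:prp}
f(Y_J)=\E f(Y_J)+\sum_{j=1}^J\sum_{k=1}^m\E\bigl[f(Y_J)\,\xi_j^k\,\big|\,Y_{j-1}\bigr]\,\xi_j^k .
\end{equation}
\end{theorem}

\begin{discussion}
This scheme has local order $1/2$. Under (A2), Theorem~\ref{th:lower}(a) shows that with fewer than $m$ terms no scheme of positive local order has a variance tending to zero for all smooth $f$. Theorem~\ref{th:time} also shows that the order barrier of~\cite{Tanaka} for noise with $m+1$ values is due to the use of a single law. The constant $C$ depends on $m$, and we make no claim about its size.
\end{discussion}

\section{Examples}\label{sec:examples}

An equation satisfying (A1)--(A3) with $\rho=n$ is the following one, in dimension $d=n$:
\begin{equation}\label{eq:example}
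dX^k_t=dW^k_t\quad(1\le k\le m),\qquad dX^{kl}_t=\sin(X^k_t)\,dW^l_t\quad(1\le k<l\le m).
\end{equation}
Here $[\sigma_k,\sigma_l](x)$ is $\cos(x^k)$ times the unit vector of the coordinate $kl$, and all $\cos(X_T^k)$ are nonzero almost surely. For $\rho=n$ the numbers of terms compare as follows.

\begin{center}
\begin{tabular}{c|r|r|r}
$m$ & $L_2(1)$, attained in \cite{BHU} & $L_2(2)=L_2(\infty)$ & perfect, standard noise\\
\hline
2 & 6 & 7 & 17\\
3 & 12 & 15 & 215\\
4 & 20 & 27 & 5\,183\\
5 & 30 & 41 & 248\,831\\
6 & 42 & 58 & 23\,887\,871\\
7 & 56 & 77 & 4\,586\,471\,423
\end{tabular}
\end{center}

For $m=2$ an optimal noise has the following eight outcomes. With probability $1/12$ each, $V=0$ and $\xi$ is a vertex of a regular hexagon of radius $2$ centred at the origin. With probability $1/4$ each, $\xi=0$ and $V=\pm\sqrt2$.

In the numerical example of~\cite[Section~6]{BHU} one has $d=m=5$, the $\sigma_k$ commute, and $\sigma(X_T)$ is invertible. So (A1)--(A3) hold with $\rho=5$. The $20$ terms used there are the fewest that give a variance $o(\Delta)$ at local order two. A perfect control variate needs exactly $31$ terms, whereas the complete one used there has $242$.

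All these figures refer to exact coefficients. In an implementation, the error of estimating the coefficients by regression has to be added.

\section{Proofs}\label{sec:proofs}

We write $K_jg(x)=\E g(\Phi_{\Delta,j}(x,\eta_j))$. Wherever $\sigma(x)$ has rank $m$, we put $\sigma^+=(\sigma^\top\sigma)^{-1}\sigma^\top$ and $\Pi=I-\sigma\sigma^+$. Then $\sigma^+\sigma=I$, the matrix $\Pi$ is the orthogonal projection onto the complement of the range of $\sigma$, and $\Pi(x)B(x)$ has rank $\rho(x)-m$.

\subsection{Proof of Proposition~\ref{prop:reduction}}

Since $u_{j-1}=P_\Delta u_j$, we have
\begin{equation}\label{eq:telescope}
f(Y_J)-\E f(X_T)=\sum_{j=1}^JD_j+\sum_{j=1}^J(K_j-P_\Delta)u_j(Y_{j-1}),
\end{equation}
where $D_j=u_j(Y_j)-K_ju_j(Y_{j-1})$. By~\eqref{eq:local} the second sum is bounded by a constant times $\Delta^p$. The standard deviation is a seminorm, so replacing $f(Y_J)$ by $\sum_jD_j$ changes $R_J(f)^{1/2}$ by $O(\Delta^p)$.

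The variables $D_j-\sum_ia_{j,i}\psi_{j,i}$ are martingale differences, so the variance of their sum is the sum of their second moments. Given $\cG_{j-1}$, the $j$-th second moment is at least $\dist_{j,Y_{j-1}}(u_j)^2$. Equality holds for the coefficients of the orthogonal projection, which the Gram--Schmidt procedure provides as Borel functions of $Y_{j-1}$.
\qed

\subsection{Proof of Proposition~\ref{prop:order}}

Write $\Phi_\Delta=x+\sum_{i=1}^4\Delta^{i/2}c_i$. Each $c_i$ is a polynomial in $(y,v)$ whose coefficients are bounded functions of $x$ and whose monomials have weights in $\{i,i-2,\ldots\}$. Taylor's formula in the variable $\sqrt\Delta$ gives
\begin{equation}\label{eq:expansion}
g(\Phi_\Delta(x,y,v))=\sum_{i=0}^5\Delta^{i/2}\cA_i(y,v)g(x)+O\bigl(\Delta^3\|g\|_6(1+|y|+|v|)^{12}\bigr).
\end{equation}
Here $\cA_i(y,v)$ is a differential operator of order at most $i$. It is a polynomial in $(y,v)$, and its monomials again have weights in $\{i,i-2,\ldots\}$. In particular
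\begin{equation}\label{eq:parity}
\cA_i(-y,v)=(-1)^i\cA_i(y,v).
\end{equation}
The operators $\bar\cA_i=\E\cA_i(\xi,V)$ are the same for all admissible vectors, and they vanish for odd $i$.

For~\eqref{eq:taylor} with the standard noise it is classical that the one-step weak error is $O(\Delta^3)$ for each $x$ and $g\in C_b^\infty$; see \cite[Sections~14.2 and~14.5]{KP} or \cite[Chapter~2]{MT04}. Comparison with~\eqref{eq:semigroup} shows that, for $\tilde B=B$ and $\Gamma=0$,
\begin{equation}\label{eq:match}
\bar\cA_2=\cL^0,\qquad\bar\cA_4=\tfrac12(\cL^0)^2.
\end{equation}
In general $\cA_2g=Dg[c_2]+\frac12D^2g[c_1,c_1]$ and
\begin{align*}
\cA_4g={}&Dg[c_4]+D^2g[c_1,c_3]+\tfrac12D^2g[c_2,c_2]\\
&+\tfrac12D^3g[c_1,c_1,c_2]+\tfrac1{24}D^4g[c_1,c_1,c_1,c_1].
\end{align*}
Terms that are linear in $v$ have mean zero. Hence $\tilde B$ and $\Gamma$ do not enter $\bar\cA_2$, and they enter $\bar\cA_4g$ only through
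\[
\tfrac12\tr\bigl[(\tilde B\tilde B^\top+\sigma\Gamma^\top+\Gamma\sigma^\top)D^2g\bigr].
\]
By~\eqref{eq:cov}, the identities~\eqref{eq:match} remain true. Now~\eqref{eq:expansion} and~\eqref{eq:semigroup} give~\eqref{eq:local} with $p=2$.
\qed

\subsection{Proof of Theorem~\ref{th:lower}}

We need a version of M\"oller's argument for measures of arbitrary support, together with its case of equality. A form means a homogeneous polynomial.

\begin{lemma}\label{lem:moller}
Let $p\in\{1,2\}$. Let $\nu$ be a probability measure on $\R^m$ that has finite moments of order $2p+2$ and standard normal moments of order $2p$. Let $r(\nu)$ be the dimension of the subspace of $L^2(\nu)$ spanned by the forms of degree $p+1$. Then $r(\nu)\ge m$ if $p=1$, and $r(\nu)\ge n$ if $p=2$. If $p=2$ and $r(\nu)=n$, then $N_m\le n$.
\end{lemma}

\begin{proof}
A linear form with independent normal coefficients almost surely does not vanish at a given $y\ne0$. By Fubini's theorem there is a linear form $\lambda$ with $\nu\{y\ne0:\lambda(y)=0\}=0$. Let $H$ be a form of degree $p$ with $\lambda H=0$ $\nu$-a.e. Since $H(0)=0$, we get $H=0$ $\nu$-a.e. Then $\E H(G)^2=\int H^2\,d\nu=0$, so $H$ is the zero form. Thus $H\mapsto\lambda H$ embeds the forms of degree $p$ in $L^2(\nu)$, which proves the two inequalities.

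Let $p=2$ and $r(\nu)=n$. Every cubic form then agrees $\nu$-a.e.\ with $\lambda H$ for some quadratic form $H$. Consider the functions $H/\lambda^2$, with $H$ a quadratic form, on $\R^m\setminus\{0\}$ and modulo $\nu$-null sets. They form a space of dimension $n$ that contains $1$ and is stable under multiplication by each $y^k/\lambda$. So this space contains all polynomials in $y/\lambda(y)$.

If the image of $\nu|_{\{y\ne0\}}$ under $y\mapsto y/\lambda(y)$ had $n+1$ points in its support, interpolation polynomials for these points would give $n+1$ independent elements of the space. Hence $\nu$ is concentrated on at most $n$ lines through the origin. Integrating over each line separately in the identity
\[
3|x|^4=\int\langle x,y\rangle^4\,\nu(dy)
\]
writes $|x|^4$ as a sum of at most $n$ fourth powers.
\end{proof}

We turn to the theorem. Take a smooth compactly supported function $\chi$ equal to $1$ near $x_*$, and let $\cF$ consist of the functions $f_\alpha(x)=(x-x_*)^\alpha\chi(x)$, $|\alpha|\le3$.

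\smallskip\noindent\emph{Step 1: reduction to one time step.}
We claim that in each of the cases (a)--(e) there are $c,\tau>0$ and a neighbourhood $U$ of $x_*$ such that, for all large $J$,
\begin{equation}\label{eq:claim}
\sum_{|\alpha|\le3}\dist_{j,x}(P_{T-j\Delta}f_\alpha)^2\ge c\,\Delta^{\kappa+1}
\qquad\text{whenever }x\in U,\ T-j\Delta\le\tau .
\end{equation}
To see that this suffices, choose a smooth $\varphi$ with compact support in $U$, $0\le\varphi\le1$ and $\varphi(x_*)=1$. By (A2), $\E\varphi(X_T)>0$. Taking expectations in~\eqref{eq:telescope}, with a shorter horizon, gives $\E\varphi(Y_{j-1})=\E\varphi(X_{(j-1)\Delta})+O(\Delta^p)$ uniformly in $j$. After decreasing $\tau$, the probabilities $\PP(Y_{j-1}\in U)$ are therefore bounded away from zero for large $J$ and $T-j\Delta\le\tau$. There are at least $\tau/\Delta$ such $j$. Since $\Delta^p=o(\Delta^{\kappa/2})$ in all five cases, Proposition~\ref{prop:reduction} and~\eqref{eq:claim} give~\eqref{eq:lower}.

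Suppose that the claim is false. Then there is a sequence of triples $(J,j,x)$ along which
\begin{equation}\label{eq:sequence}
\Delta\to0,\qquad x\to x_*,\qquad t:=T-j\Delta\to0,\qquad
\dist_{j,x}(P_tf_\alpha)=o(\Delta^{(\kappa+1)/2})
\end{equation}
for all $|\alpha|\le3$. All limits and bounds below refer to this sequence. We put $Z=\Phi_{\Delta,j}(x,\eta_j)-x$.

\smallskip\noindent\emph{Step 2: variables close to $S_{j,x}$.}
Let $b_1,\ldots,b_{\rho-m}$ be a basis of the range of $\Pi(x_*)B(x_*)$. The matrix $\sigma(x)$ eventually has rank $m$, and we define linear functions of $z\in\R^d$ by
\[
y(z)=\sigma^+(x)z\in\R^m,\qquad\theta_i(z)=\langle b_i,\Pi(x)z\rangle .
\]
We use two kinds of \emph{test polynomials} $h$. The first are $h=H\circ y$, where $H$ is a fixed form on $\R^m$ of degree $1$, $2$ or $3$; we set $\wt(h)=\deg H$. The second are $h=\theta_i$, with $\wt(h)=2$. Their coefficients stay bounded along the sequence.

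We have $\|P_tf_\alpha-f_\alpha\|_3=O(t)$. So the cubic Taylor polynomial of $z\mapsto P_tf_\alpha(x+z)$ at $0$ tends to $z^\alpha$. Consequently, each test polynomial $h$ is eventually the cubic Taylor polynomial at $x$ of a unique combination $\tilde h$ of the $P_tf_\alpha$, and the coefficients of this combination stay bounded. Each norm $\|\tilde h\|_r$ stays bounded as well, and
\begin{equation}\label{eq:jet}
|\tilde h(x+z)-h(z)|\le C|z|^4\qquad\text{for all }z\in\R^d.
\end{equation}
Define
\[
F_h:=\Delta^{-\wt(h)/2}\,\tilde h(x+Z),
\]
and add the constant $F_1:=1$, with weight $0$. If $\wt(h)\le\kappa+1$, then by~\eqref{eq:sequence} the distance from $F_h$ to $S_{j,x}$ tends to zero. This has the following consequence.
\begin{itemize}
\item[($*$)] If a family of variables $F_h$ with $\wt(h)\le\kappa+1$ has a Gram matrix that converges to a positive definite matrix, then the family has at most $L+1$ members.
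\end{itemize}
Indeed, the Gram matrix of their projections onto $S_{j,x}$ has the same limit, and $\dim S_{j,x}\le L+1$.

\smallskip\noindent\emph{Step 3: limits of moments.}
Let $Z^0=\Psi_\Delta(x,G)+\Delta B(x)G'-x$ be the increment of the Taylor scheme with normal noise. Define $F_h^0$ like $F_h$, with $Z^0$ in place of $Z$. We have $\sigma^+\sigma=I$ and $\Pi\sigma=0$, and every $L^q$-norm of $Z^0$ with $q<\infty$ is $O(\sqrt\Delta)$. Together with~\eqref{eq:jet}, this shows that $F_h^0$ converges in every such $L^q$. The limits are
\[
F^\infty_{H\circ y}=H(G),\qquad
F^\infty_{\theta_i}=Q_i(G)+\langle b_i,\Pi(x_*)B(x_*)G'\rangle,
\]
where the $Q_i$ are even polynomials of degree at most two. The transpose of a matrix is injective on the range of that matrix. So the linear forms in $G'$ appearing here are linearly independent, and therefore
\begin{equation}\label{eq:independent}
1,\quad G^k,\quad G^kG^l\ (k\le l),\quad F^\infty_{\theta_i}
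\qquad\text{are linearly independent in }L^2 .
\end{equation}

By Proposition~\ref{prop:order}, both $Z$ and $Z^0$ come from schemes of local order $p$. Applying~\eqref{eq:local} to a product $\tilde h_1\cdots\tilde h_s$ of total weight $w$, we obtain
\begin{equation}\label{eq:moments}
\E[F_{h_1}\cdots F_{h_s}]=\E[F^\infty_{h_1}\cdots F^\infty_{h_s}]+o(1)+O(\Delta^{p+1-w/2}).
\end{equation}
Thus the moments of total weight $w<2p+2$ converge to those of the $F_h^\infty$, and the moments of total weight $2p+2$ stay bounded.

In case (a), apply ($*$) to $h=1$ and $h=y^k$. By~\eqref{eq:independent} and~\eqref{eq:moments} we get $L\ge m$. In case (c), apply ($*$) to $1$, $y^k$, $y^ky^l$ and $\theta_i$. This gives $L\ge m+n+(\rho-m)=n+\rho$. Both conclusions contradict the hypotheses.

\smallskip\noindent\emph{Step 4: the cases $\kappa=p$.}
We may now also use test polynomials of weight $p+1$, whose Gram matrix is not determined by~\eqref{eq:moments}. Put $\zeta=(F_{y^1},\ldots,F_{y^m})$. By~\eqref{eq:moments}, $\E|\zeta|^{2p+2}$ is bounded, and the moments of $\zeta$ of lower order converge to those of $G$. Along a subsequence, the law of $\zeta$ therefore converges to a measure $\nu$ that satisfies the assumptions of Lemma~\ref{lem:moller}.

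Let $H$ be a form of degree $p+1$ and let $h=H\circ y$. The function $\tilde h-H(\tilde y^1,\ldots,\tilde y^m)$ is bounded in $\|\cdot\|_4$, and its cubic Taylor polynomial at $x$ is zero. Hence
\[
|F_h-H(\zeta)|\le C\Delta^{-(p+1)/2}\,\frac{|Z|^4}{1+|Z|^4}.
\]
By~\eqref{eq:local}, the last fraction has expectation at most $\E|Z^0|^4+O(\Delta^{p+1})=O(\Delta^2)$. As $(p+1)/2<2$, the difference $F_h-H(\zeta)$ tends to zero in $L^1$. So $F_h$ converges in law to the image of $\nu$ under $H$, and Fatou's lemma yields
\begin{equation}\label{eq:fatou}
\liminf\E F_{H\circ y}^2\ge\int H^2\,d\nu .
\end{equation}

Choose forms $H_1,\ldots,H_{r(\nu)}$ of degree $p+1$ that are linearly independent in $L^2(\nu)$. The Gram matrix of the $F_{H_i\circ y}$ is bounded by~\eqref{eq:moments}, so it converges along a further subsequence. Since $F_{H\circ y}$ is linear in $H$, the limit is positive definite by~\eqref{eq:fatou}.

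If $p=1$, add to this family the $m$ variables $F_{y^k}$. If $p=2$, add the $1+n+\rho-m$ variables $1$, $F_{y^ky^l}$ and $F_{\theta_i}$. The Gram matrix of the added variables has a positive definite limit by~\eqref{eq:independent} and~\eqref{eq:moments}. The product of an added variable with some $F_{H_i\circ y}$ has total weight at most $2p+1$, and the corresponding product of limits is odd in $G$. By~\eqref{eq:moments} its expectation tends to zero. The Gram matrix of the whole family thus has a block diagonal, positive definite limit, and ($*$) applies.

For $p=1$ we get $L+1\ge m+r(\nu)\ge2m$, which contradicts (b). For $p=2$ we get
\[
L\ge n+\rho-m+r(\nu)\ge2n+\rho-m=m^2+\rho,
\]
which contradicts (d). If $L=m^2+\rho$, the same inequality forces $r(\nu)=n$. Then $N_m\le n$ by Lemma~\ref{lem:moller}, which contradicts (e). This proves~\eqref{eq:claim} in all cases.
\qed

\subsection{Proof of Proposition~\ref{prop:first}}

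The noise $\xi$ is bounded and has standard normal moments up to order three. Taylor's formula gives
\[
\E g(x+\Delta\mu(x)+\sqrt\Delta\,\sigma(x)\xi)=g(x)+\Delta\cL^0g(x)+O(\Delta^2\|g\|_4),
\]
so the scheme has local order~$1$. With $\psi_{j,k}=\xi_j^k$ we have $\dist_{j,x}(u_j)=O(\Delta)$ uniformly, and Proposition~\ref{prop:reduction} gives $R_J(f)=O(\Delta)$. The noise has $2m$ values, so $2m-1$ terms give a perfect method. The lower bounds are Theorem~\ref{th:lower}(a),(b).
\qed

\subsection{Proof of Theorem~\ref{th:upper}}

\emph{The map.} We need a solution of~\eqref{eq:cov} in which $\tilde B$ has $\rho-m$ columns. In case (A3)(a), and for the last assertion of the theorem, take $\tilde B=B$ and $\Gamma=0$. In case (A3)(b) we have $B=0$ and $\rho=m$, and we omit both terms. In case (A3)(c), the matrix $\sigma^+$ is bounded. Put $\Lambda=BB^\top$, $\Pi'=\sigma\sigma^+=I-\Pi$ and
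\[
\Gamma=(\Pi+\tfrac12\Pi')\,\Lambda\,(\sigma^+)^\top .
\]
Then $\Gamma\sigma^\top=(\Pi+\frac12\Pi')\Lambda\Pi'$, and so
\[
\Gamma\sigma^\top+\sigma\Gamma^\top=\Pi\Lambda\Pi'+\Pi'\Lambda\Pi+\Pi'\Lambda\Pi'=\Lambda-\Pi\Lambda\Pi .
\]
The matrix $\Pi\Lambda\Pi$ is bounded and positive semidefinite, with rank $\rho(x)-m\le\rho-m$. Take its Cholesky factor and delete or add zero columns as needed. This gives a bounded Borel $\tilde B$ with $\rho-m$ columns and $\tilde B\tilde B^\top=\Pi\Lambda\Pi$, so~\eqref{eq:cov} holds.

\smallskip\noindent\emph{The noise.} Let $N=N_m$ and write
\[
3|x|^4=\sum_{a=1}^Nw_a\langle\omega_a,x\rangle^4,\qquad x\in\R^m,
\]
with unit vectors $\omega_a$ and $w_a>0$. Applying the Laplacian once and twice gives
\[
\sum_aw_a\langle\omega_a,x\rangle^2=(m+2)|x|^2,\qquad\sum_aw_a=m(m+2).
\]
Let $\Omega$ be the disjoint union of $\{\pm1,\ldots,\pm N\}$ and a set $\Omega_0$ with
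\[
|\Omega_0|=\max\{1,\ 1+n+\rho-m-N\}.
\]
Give each of the outcomes $\pm a$ the probability $w_a/(2(m+2)^2)$. These probabilities add up to $m/(m+2)$, and we spread the rest uniformly over $\Omega_0$. Define
\[
\xi(\pm a)=\pm\sqrt{m+2}\,\omega_a,\qquad\xi=0\ \text{ on }\Omega_0 .
\]
Then $\E\langle\xi,x\rangle^2=|x|^2$ and $\E\langle\xi,x\rangle^4=3|x|^4$, so the second and fourth moments of $\xi$ are standard normal.

Call a function on $\Omega$ even if it takes the same value at $a$ and $-a$ for every $a$. The even functions form a space of dimension $N+|\Omega_0|\ge(1+n)+(\rho-m)$, which contains the $1+n$ functions $1$ and $\xi^k\xi^l$. We can therefore choose orthonormal even functions $V^1,\ldots,V^{\rho-m}$ orthogonal to all of these.

The vector $(\xi,V)$ is admissible. A monomial of odd weight has odd degree in $\xi$, so its mean vanishes by the symmetry $a\mapsto-a$. The monomials of weight two or four that involve $V$ are $V^i$, $\xi^k\xi^lV^i$ and $V^iV^{i'}$, and they have the required means by construction. By Proposition~\ref{prop:order} the resulting scheme has local order~$2$.

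\smallskip\noindent\emph{The control variates.} For (a) use the $m$ functions $\xi^k$. For (b) add the $n+\rho-m$ functions $\xi^k\xi^l-\delta_{kl}$, $k\le l$, and $V^i$. Then $S_{j,x}$ contains the terms of~\eqref{eq:expansion} with $i\le1$, respectively $i\le2$. Hence $\dist_{j,x}(u_j)$ is $O(\Delta)$, respectively $O(\Delta^{3/2})$, uniformly in $j$ and $x$. Proposition~\ref{prop:reduction} gives (a) and (b). Part (c) follows from $|\Omega|-1=\max\{2N,\,N+n+\rho-m\}$.
\qed

\subsection{Proof of Corollary~\ref{cor:exact}}

All lower bounds follow from Theorem~\ref{th:lower} and (F1). The upper bounds for $L_2(0)$ and $L_2(1)$ are Theorem~\ref{th:upper}(a),(b). Writing $N_m=n+s$, we can restate Theorem~\ref{th:upper}(c) as
\[
L_2(\infty)\le m^2+\max\{m+2s,\ \rho+s\}.
\]
Together with (F1)--(F3) and $m\le\rho\le n$, this gives all remaining upper bounds except the one in (b) for $\rho=m$. In that case the map constructed above involves no $V$. The measure in (F2) is then an admissible noise with $m^2+m+2$ values, and it gives a perfect method with $m^2+\rho+1$ terms.
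\qed

\subsection{Proof of Corollary~\ref{cor:cubature}}

Take a formula $\ell$ with $N$ points and consider equation~\eqref{eq:example}. In $\ell$, substitute $\sqrt\Delta\,\cL^k$ for $\varepsilon_k$, $k\ge1$, and $\Delta(\cL^0-\frac12\sum_{k\ge1}(\cL^k)^2)$ for $\varepsilon_0$. The result is a random vector field $A$, and we let one step of a scheme follow its flow for unit time. After this step, a function $g$ takes the value $\sum_{i\le5}A^ig(x)/i!+O(\Delta^3\|g\|_6)$. The cubature property and~\eqref{eq:semigroup} show that the scheme has local order~$2$. Hence $N\ge L_2(\infty)+1$, with $\rho=n$.

Conversely, let $(\xi,V)$ be admissible, with $V=(V^{kl})_{k<l}$. We use a Lie polynomial of the kind that appears in Kusuoka's method~\cite{Kusuoka}:
\[
\ell=\ell'+\frac12\sum_{k<l}V^{kl}[\varepsilon_k,\varepsilon_l]+\frac1{12}\sum_{l=1}^m[[\ell',\varepsilon_l],\varepsilon_l],
\qquad\ell'=\varepsilon_0+\sum_{k=1}^m\xi^k\varepsilon_k .
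\]
Let $\ell_i$ be its part of degree $i$. The parts of $\E\exp(\ell)$ of degrees one, three and five vanish, and the part of degree two is $\varepsilon_0+\frac12\sum_k\varepsilon_k^2$. In degree four, the words containing $\varepsilon_0$ contribute
\begin{align*}
&\tfrac12\varepsilon_0^2+\sum_k\Bigl(\tfrac16(\varepsilon_0\varepsilon_k^2+\varepsilon_k\varepsilon_0\varepsilon_k+\varepsilon_k^2\varepsilon_0)+\tfrac1{12}[[\varepsilon_0,\varepsilon_k],\varepsilon_k]\Bigr)\\
&\qquad=\tfrac12\varepsilon_0^2+\tfrac14\sum_k(\varepsilon_0\varepsilon_k^2+\varepsilon_k^2\varepsilon_0).
\end{align*}
Let $a\ne b$ be letters of degree one. The means of $\frac1{24}\ell_1^4$, $\frac12\ell_2^2$ and $\frac12(\ell_1\ell_3+\ell_3\ell_1)$ contribute to the coefficients of $(aabb,abab,abba)$ the amounts
\[
\tfrac1{24}(1,1,1),\qquad\tfrac1{24}(0,3,-3),\qquad\tfrac1{24}(2,-4,2),
\]
which add up to $(\frac18,0,0)$. The coefficient of $a^4$ is $\frac18$, and no other words occur. So the part of degree four is $\frac12(\varepsilon_0+\frac12\sum_k\varepsilon_k^2)^2$, and $\ell$ is a cubature formula of degree five.

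The noise of Theorem~\ref{th:upper} with $\rho=n$ thus gives a formula with at most $1+\max\{2N_m,N_m+m^2\}$ points. The assertions now follow from Corollary~\ref{cor:exact}, (F1) and (F2).
\qed

\subsection{Proof of Proposition~\ref{prop:iid}}

Consider~\eqref{eq:expansion} for the Taylor scheme. The moments of $(\xi,V)$ of weight at most two are standard normal. By~\eqref{eq:match} and~\eqref{eq:semigroup},
\begin{equation}\label{eq:defect}
(K_j-P_\Delta)g=\sum_{w=3}^5\Delta^{w/2}\cD_wg+O(\Delta^3\|g\|_6),
\end{equation}
where $\cD_w=\E\cA_w(\xi,V)-\E\cA_w(G,G')$ is a differential operator with coefficients in $C_b^\infty$. In particular the scheme has local order $1/2$, so $\E g(Y_j)=\E g(X_{j\Delta})+O(\sqrt\Delta\,\|g\|_6)$ uniformly in $j$.

Suppose that some $\cD_w$ is nonzero, and take the least such $w$. Taking expectations in~\eqref{eq:telescope} gives
\[
\E f(Y_J)-\E f(X_T)=\Delta^{w/2-1}\Bigl(\int_0^TP_t\cD_wP_{T-t}f(x_0)\,dt+o(1)\Bigr).
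\]
Since $w/2-1<2$, the integral vanishes for all $T$, $x_0$ and $f$. Dividing by $T$ and letting $T\to0$, we find $\cD_w=0$, a contradiction.
\qed

\subsection{Proof of Theorem~\ref{th:time}}

\emph{A simplex with the right kurtosis.} On positive probability vectors $(\pi_0,\ldots,\pi_m)$, the sum $\sum_a1/\pi_a$ takes every value from $(m+1)^2$ upwards. Choose one with $\sum_a1/\pi_a=m^2+4m+1$. Let $1,\zeta^1,\ldots,\zeta^m$ be an orthonormal basis of $L^2(\pi)$. Parseval's identity for the indicator of $a$ gives $1+|\zeta(a)|^2=1/\pi_a$. Therefore
\[
\E\zeta=0,\qquad\E\zeta\zeta^\top=I,\qquad
\E|\zeta|^4=\sum_a\pi_a(1/\pi_a-1)^2=m(m+2).
\]

For an orthogonal matrix $O$ and an $(n-m)\times m$ matrix $A$ with entries $\pm m^{-1/2}$, consider $(\xi,V)=(O\zeta,A\zeta)$. Its moments of weight at most two are standard normal. Now let $O$ be Haar distributed and $A$ uniformly distributed, with $O$, $A$ and $\zeta$ independent. Then $\xi$ is rotation invariant with $\E|\xi|^4=\E|G|^4$, so its fourth moments are standard normal. Moreover, $\E[\xi^k\xi^lV]=0$ and $\E VV^\top=I$. Thus all moments of weight four are standard normal.

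By Carath\'eodory's theorem, the same is true for a mixture of finitely many pairs $(O_i,A_i)$, $i=1,\ldots,s$, with probabilities $\lambda_i$.

\smallskip\noindent\emph{The sequence of laws.} We choose indices $i(1),i(2),\ldots$ for which the differences
\[
\gamma_i(b)=b\lambda_i-\#\{b'\le b:i(b')=i\}
\]
stay bounded. To do so, let $i(b)$ maximise $\gamma_i(b-1)+\lambda_i$. These numbers add up to one, so their maximum is positive, and by induction all $\gamma_i(b)>-1$. Since $\sum_i\gamma_i(b)=0$, we get $|\gamma_i(b)|\le s$.

Divide the time steps into blocks $\{4b-3,\ldots,4b\}$. Let $\zeta_j$ be independent copies of $\zeta$, and for $j$ in block $b$ put
\[
\xi_j=\epsilon_jO_{i(b)}\zeta_j,\qquad V_j=A_{i(b)}\zeta_j,
\]
where the signs $\epsilon_j$ run through $+,-,-,+$ in each block. The coordinates of $\xi_j$ form an orthonormal basis of the centred functions of $\zeta_j$. Expanding the increments of $\E[f(Y_J)\,|\,\cG_j]$ in this basis gives~\eqref{eq:prp}.

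\smallskip\noindent\emph{The weak error.} Let $\cD_{w,i}$ be the operators in~\eqref{eq:defect} for the vector $(O_i\zeta,A_i\zeta)$. By the choice of the mixture, $\sum_i\lambda_i\cD_{4,i}=0$. Put $u(t,\cdot)=P_{T-t}f$. For a function $\phi$ on $[0,T]\times\R^d$ that is smooth and bounded with all its derivatives, write $\langle\phi\rangle_j=\E\phi(j\Delta,Y_{j-1})$. By~\eqref{eq:telescope}, \eqref{eq:defect} and~\eqref{eq:parity}, the error $\E f(Y_J)-\E f(X_T)$ equals
\begin{equation}\label{eq:error}
\sum_{j=1}^J\Bigl(\epsilon_j\Delta^{3/2}\langle\cD_{3,i}u\rangle_j+\Delta^2\langle\cD_{4,i}u\rangle_j+\epsilon_j\Delta^{5/2}\langle\cD_{5,i}u\rangle_j\Bigr)+O(\Delta^2),
\end{equation}
where $i=i(b)$ for $j$ in block $b$.

Put $\phi'=(\partial_t+\cL^0)\phi$. From~\eqref{eq:defect} and~\eqref{eq:semigroup} we obtain
\[
\langle\phi\rangle_{j+1}-\langle\phi\rangle_j=\Delta\langle\phi'\rangle_j+O(\Delta^{3/2})=O(\Delta).
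\]
Using this for both $\phi$ and $\phi'$ gives
\begin{align*}
\langle\phi\rangle_j-\langle\phi\rangle_{j+1}-\langle\phi\rangle_{j+2}+\langle\phi\rangle_{j+3}
&=\Delta\bigl(\langle\phi'\rangle_{j+2}-\langle\phi'\rangle_j\bigr)+O(\Delta^{3/2})\\
&=O(\Delta^{3/2}).
\end{align*}
We apply these estimates to the finitely many functions $\phi=\cD_{w,i}u$. The terms of~\eqref{eq:error} that carry a sign $\epsilon_j$ contribute $O(\Delta^3)$ for each complete block, and hence $O(\Delta^2)$ in total. Since $J$ is even, an incomplete last block has the signs $+,-$, and all its terms together are $O(\Delta^2)$.

It remains to sum the middle terms over the complete blocks. Let $\beta_i(b)$ be the sum of $\langle\cD_{4,i}u\rangle_j$ over block $b$. Then $\sum_i\lambda_i\beta_i(b)=0$, $\beta_i(b)=O(1)$ and $\beta_i(b+1)-\beta_i(b)=O(\Delta)$. Summation by parts gives
\[
\sum_b\beta_{i(b)}(b)=\sum_{i=1}^s\sum_b\bigl(\gamma_i(b-1)-\gamma_i(b)\bigr)\beta_i(b)=O(1).
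\]
So the middle terms also contribute $O(\Delta^2)$.
\qed

\end{document}
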